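# Gradient Sliding Is Not Free on a Regularization Path

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth convex loss with a gauge penalty $h(\kappa(x))$, gradient sliding attains the optimal number of gradient evaluations and the optimal number of linear operator (LO) evaluations together. Neither oracle depends on $h$, so one warm-started run can serve every $h$. We ask whether both counts can then still be optimal, and show that they cannot. On solution paths of bounded length, the optimal gradient count is $\Theta(\epsilon^{-7/8})$, and attaining it takes $\Theta(\epsilon^{-7/4})$ LO evaluations. With the minimal LO count, warm starts save at most a constant factor. Between these extremes, $K$ gradients and $T$ LO evaluations are necessary and sufficient when $K^2T\asymp\epsilon^{-7/2}$. We determine the minimax error up to absolute constants, with a deterministic algorithm and lower bounds for all randomized methods. The same conflict arises in stopping a single warm-started solve.

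## 1 Introduction

We consider the family of problems

$$\min_{x\in\mathcal X}F_h(x)=l(x)+h(\kappa(x)),\tag{1}$$

where $\mathcal X$ is a Euclidean space, $l$ is convex with $L$-Lipschitz gradient, $\kappa$ is a gauge, and $h:[0,\infty)\to\mathbb R$ is convex and nondecreasing. The choices $h(\rho)=\lambda\rho$ give the usual regularization path. Solutions are compared with points of gauge at most $R$, and we write $N=\sqrt{LR^2/\epsilon}$.

One problem of this family is well understood. Accelerated proximal gradient (PG) uses $O(N)$ gradients [Beck and Teboulle, 2009]. Generalized conditional gradient replaces the proximal map by an LO, and uses $O(N^2)$ gradients and LO evaluations [Yu *et al.*, 2014]. Gradient sliding, due to [Lan and Zhou, 2016] and carried over to (1) by [Cheung and Lou, 2015], lets many LO evaluations share a gradient. It uses $O(N)$ gradients and $O(N^2)$ LO evaluations. Each count is optimal by itself ([Nemirovski and Yudin, 1983]; [Jaggi, 2013]; [Lan, 2013]), so the saving in gradients is free.

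In practice (1) is solved for many penalties, each solve starting from the previous one. Grids with $O(\epsilon^{-1/2})$ points are known to suffice in several settings ([Mairal and Yu, 2012]; [Giesen *et al.*, 2012]; [Ndiaye *et al.*, 2019]). Sliding at every grid point costs $O(N^2)$ gradients and $O(N^3)$ LO evaluations, a bound that gives no credit to warm starts. Better gradient counts are known for ridge penalties [Zhu and Liu, 2021] and for strongly convex problems with differentiable paths [Dong *et al.*, 2025]. These results do not cover general losses and gauges, and they do not count LO evaluations.

Warm starts should help when the solution does not travel far. We therefore assume a solution path of length at most $\Lambda R$ and ask: *how many gradients can be saved, and is the saving still free?* We prove that the minimax error with $K$ gradients and $T$ LO evaluations is

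$$\mathrm{Err}(K,T,\Lambda)\asymp LR^2\left[\min\Big\{\frac1K,\frac{\Lambda^{2/7}}{K^{8/7}}\Big\}+\frac1{(K^2T)^{2/7}}+\frac1{T^{2/3}}\right].\tag{2}$$

For constant $\Lambda$, and up to constant factors, this reads as follows.

| LO evaluations $T$ | Optimal number of gradients |
|---|---|
| $N^3$, the least possible | $N^2$, as with cold starts |
| between $N^3$ and $N^{7/2}$ | $N^{7/2}/\sqrt T$ |
| at least $N^{7/2}$, or exact proximal maps | $N^{7/4}$ |

Thus a short path reduces the gradient cost of $N$ solves to that of $N^{3/4}$ solves and no further. Saving a factor $s$ in gradients costs a factor $s^2$ in LO evaluations.

## 2 Background

### 2.1 Oracles and Solution Paths

The unit ball $\mathcal C$ of $\kappa$ is compact, convex and contains $0$. We scale it to lie in the Euclidean unit ball. A gradient evaluation returns $l(x)$ and $\nabla l(x)$ at any $x\in\mathcal X$. An LO evaluation returns a minimizer of $\langle g,\cdot\rangle$ over $\mathcal C$, and hence the polar value $\kappa^o(-g)$.

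Let $V(\rho)=\min_{x\in\rho\mathcal C}l(x)$. A *solution path* is a choice of minimizers $x^*(\rho)$ for $0\le\rho\le R$, and its *length* is its total variation. For $\Lambda\in[1,\infty]$, we consider the instances that have some solution path of length at most $\Lambda R$. For example, an $\ell_1$ path with monotone coordinates has $\Lambda=1$, and $\Lambda=\infty$ imposes nothing.

A method makes at most $K$ gradient and $T$ LO evaluations, and then names a point $\hat x_h$ for every $h$. It is *$\epsilon$-accurate* if

$$F_h(\hat x_h)\le F_h(x)+\epsilon\qquad\text{for all }h\text{ and all }x\in R\mathcal C.$$

We let $\mathrm{Err}(K,T,\Lambda)$ be the infimum of those $\epsilon$ for which, in every dimension, some randomized method is $\epsilon$-accurate with probability at least $2/3$ on each such instance.

We need the following version of the standard grid argument.

**Lemma 1.** *Let $W=\lceil N\rceil$ and $\rho_i=iR/W$. Suppose that $\hat y_i\in\rho_i\mathcal C$ and $l(\hat y_i)\le V(\rho_i)+\epsilon/2$ for $0\le i\le W$. Let $\hat y(\cdot)$ and $\hat V(\cdot)$ interpolate $\hat y_i$ and $l(\hat y_i)$ linearly, and let $\rho_h$ minimize $\hat V+h$ on $[0,R]$. Then $\hat x_h=\hat y(\rho_h)$ is $\epsilon$-accurate.*

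*Proof.* Let $\rho=(1-s)\rho_{i-1}+s\rho_i$, and choose $a\in\mathcal C$ with $V(\rho)=l(\rho a)$. For $j\in\{i-1,i\}$,

$$V(\rho_j)\le l(\rho_ja)\le V(\rho)+(\rho_j-\rho)\langle\nabla l(\rho a),a\rangle+\tfrac L2(\rho_j-\rho)^2.$$

Averaging cancels the linear terms, so $\hat V\le V+\epsilon/2+LR^2/(8W^2)\le V+\epsilon$. Convexity gives $l(\hat y(\rho))\le\hat V(\rho)$ and $\kappa(\hat y(\rho))\le\rho$. Hence $F_h(\hat x_h)\le\hat V(\kappa(x))+h(\kappa(x))\le F_h(x)+\epsilon$. ∎

### 2.2 Gradient Sliding with a Fixed Inner Count

Algorithm 1 is the scheme of [Lan and Zhou, 2016] with the inner loop of [Cheung and Lou, 2015]. That loop makes a fixed number of approximate LO evaluations and returns a weighted average (see also [Lacoste-Julien *et al.*, 2013]).

**Algorithm 1** Slide$(\rho,z,k,m)$

1. Set $x_0=y_0=z$. For $j=0,\dots,k-1$, perform steps 2–4.
2. Set $\gamma_j=\frac2{j+2}$, $\beta_j=\frac{2L}{j+1}$, $g_j=\nabla l((1-\gamma_j)y_j+\gamma_jx_j)$ and $\phi(u)=\langle g_j,u\rangle+\frac{\beta_j}2\|u-x_j\|^2$.
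3. Set $u_0=x_j$. For $t=0,\dots,m-1$, let $\alpha_t=\frac2{t+2}$, let $a_t$ minimize $\langle\nabla\phi(u_t),\cdot\rangle$ over $\mathcal C$ up to error $\beta_jR\alpha_t/2$, and set $u_{t+1}=(1-\alpha_t)u_t+\alpha_t\rho a_t$.
4. Set $x_{j+1}=\frac2{m(m+1)}\sum_{t=1}^mtu_t$ and $y_{j+1}=(1-\gamma_j)y_j+\gamma_jx_{j+1}$.
5. Return $(x_k,y_k)$.

The next estimate is essentially theirs. We include the proof because we need the term $-\|x_k-w\|^2$, which is usually dropped.

**Lemma 2.** *For $\rho\le R$ and $z,w\in\rho\mathcal C$, both outputs lie in $\rho\mathcal C$, and*

$$\frac{k(k+1)}{2L}\big(l(y_k)-l(w)\big)\le\|z-w\|^2-\|x_k-w\|^2+\frac{60kR^2}m.\tag{3}$$

*Proof.* All iterates are convex combinations of points of $\rho\mathcal C$. Fix $j$, and put

$$G(u)=\max_{w'\in\rho\mathcal C}\langle\nabla\phi(u),u-w'\rangle,\qquad E_t=\phi(u_t)-\min_{\rho\mathcal C}\phi,\qquad H=5\beta_jR^2.$$

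Then $E_t\le G(u_t)$ and $E_{t+1}\le E_t-\alpha_tG(u_t)+\alpha_t^2H/2$. Induction gives $E_t\le2H/(t+2)$ for $t\ge1$. Taking one extra step for the analysis and summing by parts,

$$\sum_{t=1}^mtG(u_t)\le\sum_{t=1}^m\frac{2t+1}2E_t+mH\le3mH.$$

Since $\phi$ is a convex quadratic, $G$ is convex, so $G(x_{j+1})\le30\beta_jR^2/m$. Therefore

$$\langle g_j,x_{j+1}-w\rangle\le\tfrac{\beta_j}2\Big(\|x_j-w\|^2-\|x_{j+1}-w\|^2-\|x_{j+1}-x_j\|^2+\tfrac{60R^2}m\Big).$$

Smoothness and convexity of $l$ give

$$l(y_{j+1})-l(w)\le(1-\gamma_j)(l(y_j)-l(w))+\gamma_j\langle g_j,x_{j+1}-w\rangle+\tfrac{L\gamma_j^2}2\|x_{j+1}-x_j\|^2.$$

Combine these using $L\gamma_j\le\beta_j$, multiply by $(j+1)(j+2)/(2L)$, and sum over $j$. ∎

## 3 The Proposed Algorithm

**Algorithm Description:**
We keep an anchor $z$ and run short blocks of sliding from it. If the auxiliary output $x_k$ stays near $z$, then (3) certifies $y_k$ against all of $\rho\mathcal C$. Otherwise we move the anchor halfway to $x_k$, which brings it closer to the solution. The half step goes back to [Krasnosel'skii, 1955], and charging a squared distance to the length of a comparator path goes back to [Zinkevich, 2003].

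**Algorithm 2** Path-GS$(\theta_0)$

1. Set $\theta=\theta_0$ and $z=\hat y_0=0$. For $i=1,\dots,W$, perform steps 2–4.
2. Set $k=\lceil5N\sqrt\theta\rceil$, $m=\lceil240k/\theta^2\rceil$ and $(x,y)=\text{Slide}(\rho_i,z,k,m)$.
3. If $\|x-z\|>\theta R$, *reject*: replace $z$ by $(z+x)/2$, double $\theta$ if the total number of rejections is a multiple of $W$, and return to step 2.
4. Otherwise *accept*: set $\hat y_i=y$, evaluate $l(y)$, and keep $z$.
5. Return the interpolants of Lemma 1.

**Convergence Analysis:**

**Theorem 1.** *Let $N\ge1$ and $N^{-1/2}\le\theta_0\le1$. Then:*

*a) Path-GS is $\epsilon$-accurate on every instance;*

*b) if some solution path has length at most $\Lambda R$, its oracle counts are*

$$K=O\Big(N^2\sqrt{\theta_0}+\min\{N^2,\Lambda^{1/4}N^{7/4}\}\Big),\qquad T=O(N^3/\theta_0).$$

*Proof.* The sets $\rho_i\mathcal C$ are nested, so $z$ is always feasible. All points have norm at most $R$, so no rejection occurs once $\theta\ge2$. Hence the algorithm terminates, and $\theta<4$ throughout. The last term of (3) is at most $\theta^2R^2/4$.

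a) Let $w=x^*(\rho_i)$. On acceptance, $\|z-w\|^2-\|x-w\|^2\le4R\|x-z\|\le4\theta R^2$. Then (3) gives $l(y)-V(\rho_i)\le10L\theta R^2/k^2\le2\epsilon/5$, and Lemma 1 applies.

b) Since $l(y)\ge l(w)$, (3) also gives $\|x-w\|^2\le\|z-w\|^2+\theta^2R^2/4$. On rejection, therefore,

$$\Big\|\frac{z+x}2-w\Big\|^2=\frac{\|z-w\|^2+\|x-w\|^2}2-\frac{\|x-z\|^2}4\le\|z-w\|^2-\frac{\theta^2R^2}8.\tag{4}$$

The potential $\|z-x^*(\rho_i)\|^2$ is zero at $i=0$. Passing from $i-1$ to $i$ raises it by at most $4R\|x^*(\rho_i)-x^*(\rho_{i-1})\|$, so its total increase is at most $4\Lambda R^2$.

Let $\theta_*$ be the final value of $\theta$. If $\theta_*>\theta_0$, there were $W$ rejections at the value $\theta_*/2$, and (4) gives $W\theta_*^2/32\le4\Lambda$. Thus

$$\theta_*\le\max\Big\{\theta_0,\ \min\{4,\sqrt{128\Lambda/N}\}\Big\}.$$

At each value of $\theta$ there are at most $2W$ blocks. Each uses $O(N\sqrt\theta)$ gradients and $km=O(N^2/\theta)$ LO evaluations. Summing the two geometric series gives $K=O(N^2\sqrt{\theta_*})$ and $T=O(N^3/\theta_0)$. ∎

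**Discussion:**
Path-GS does not need to know $\Lambda$, never evaluates $\kappa$, and tolerates approximate LO evaluations. Its shorter blocks need more LO evaluations, because the error in (3) must stay below the movement being tested. We show next that no method avoids this cost.

## 4 Lower Bounds

We place $W$ disjoint windows along the path. Each contains a chain of $k$ hidden directions. In all windows but one, an extra piece of the loss, which we call a *floor*, makes the chain useless. A method must find the exceptional window. It can inspect a window by following its chain with $k$ gradients. Alternatively, it can spend about $n$ LO evaluations to locate the point at which the floor is visible.

Smoothed chains of random affine pieces, guarded by a norm term, are standard ([Nemirovski and Yudin, 1983]; [Guzmán and Nemirovski, 2015]; [Diakonikolas and Guzmán, 2020]). So is hiding the centroid of a simplex from an LO ([Jaggi, 2013]; [Lan, 2013]). The floors, which couple these two obstacles, are the new ingredient.

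### 4.1 The Hard Instances

**Setup:**
Fix positive integers $W,k,n$ with $k\le2W$ and $n\ge49W^2$, and put

$$\Delta=\frac1{32W^2},\qquad\eta=\Delta\sqrt k,\qquad\zeta=4k\eta^2\le\frac\Delta2,\qquad\nu=n^{-1/2}.$$

Points are $x=(t,s,u,y)\in\mathbb R\times\mathbb R^W\times\mathbb R^d\times\mathbb R^d$. Subscripts such as $x_u$ denote these blocks, and $\mathbf 1_i$ is the $i$th basis vector of $\mathbb R^W$. Take orthonormal families $(v_{ij})_{i\le W,j\le n}$ in the $u$-block and $(e_{ij})_{i\le W,j\le k}$ in the $y$-block. Let $\xi_i=\frac1n\sum_jv_{ij}$, which has norm $\nu$.

Let $\mathcal A$ consist of the points $(1,0,0,y)$ and $(1,\nu\mathbf 1_i,v_{ij},y)$ with $\|y\|\le1$. With $B$ the Euclidean unit ball, set

$$\mathcal C=\operatorname{conv}\big(\mathcal A\cup-\mathcal A\cup\tfrac12B\big).$$

Then $\frac12B\subseteq\mathcal C\subseteq2B$, so $\kappa$ is a norm. We restore the normalization $\mathcal C\subseteq B$ in Section 4.3.

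Window $i$ has center $t_i=1+(i-\frac12)/W$. Define

$$\Delta_i(t)=\Delta-\tfrac12(t-t_i)^2,\qquad\omega_i(t)=\min\{1,(2-4W|t-t_i|)_+\}.$$

The intervals $I_i=\{\Delta_i\ge0\}=\{|t-t_i|\le\frac1{4W}\}$ are disjoint, and $\omega_i=1$ on $I_i$. The map $\omega=(\omega_i)_i$ is $4W$-Lipschitz, vanishes outside $(1,2)$, and has at most one nonzero coordinate at each point. The loss is

$$l(x)=\min_p\big\{f(p)+\tfrac12\|x-p\|^2\big\}-5x_t,\qquad f=\Pi(t,s)+\tfrac12t^2+\tfrac12\|u\|^2+M,$$

where

$$\Pi(t,s)=\sup_{\tau\in\mathbb R}\Big\{\tau t-\tfrac12\tau^2-\nu\langle\omega(\tau),s\rangle+\tfrac32\nu^2\|\omega(\tau)\|^2\Big\}.$$

There are three types of instance, one for each term of (2). In types I and II, $M$ is a maximum of *pieces*:

$$M=\max\Big\{0,\ \|y\|-3,\ \max_{i,j}c_{ij},\ \max_{i\ne b}c_i\Big\},\qquad c_{ij}=\Delta_i(t)+\eta\langle e_{ij},y\rangle-2j\eta^2.$$

Here $b$ is the exceptional window, and $b=0$ means that there is none.

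- **Type I** has the floors $c_i=\Delta_i(t)-\zeta$.
- **Type II** has the floors $c_i=\Delta_i(t)-\frac12\|u-\xi_i\|^2$. Here we also require $nk^2\le16W^4$, that is, $\zeta\le1/(16n)$.
- **Type III** has $M=0$.

Every piece becomes convex after adding $\frac12t^2+\frac12\|u\|^2$. So $f$ is finite and convex, and $l$ is convex with $1$-Lipschitz gradient. We call the minimizing $p$ the proximal point of $x$.

**The Exact Path:**

**Lemma 3.** *a) There is a solution path on $[0,15/2]$ of length at most $11$ in types II and III, and at most $11+k^4/(16W^3)$ in type I.*

*b) Let $b\ge1$, $\lambda_b=5-2t_b$, $F=l+\lambda_b\kappa$, and let $x^*$ be the point of this path at $\rho=3t_b$. Then $\kappa(x^*)=3t_b$, and every $x$, with proximal point $p$, satisfies*

$$F(x)-F(x^*)\ge\tfrac12(p_t-t_b)^2+M(p)+\tfrac12\|x_y-p_y\|^2+\tfrac14\|x_u-2\xi_b\|^2.\tag{5}$$

*Proof.* a) We first define a curve $y(\tau)$. In type III it is zero. Otherwise put $\bar y=-k^{-1/2}\sum_je_{bj}$, with $\bar y=0$ if $b=0$. In type II, let $y(\tau)=\bar y$ on every $I_i$.

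In type I, put $y^i=-4k\eta\sum_je_{ij}$. These vectors are orthogonal, with norm $q=k^2/(8W^2)\le\frac12$. Split the windows into consecutive groups of $\lfloor q^{-2}\rfloor$, the last possibly smaller. On $I_i$, let $y(\tau)$ be $\bar y$ plus the sum of the $y^{i'}$ over the group of $i$. Serving many orthogonal moves with one point is the device of [Friedman and Linial, 1993].

Set $y(0)=0$, interpolate linearly, and keep $y$ constant after $I_W$. Then $\|y(\tau)\|\le2\min\{1,\tau\}$ and $\langle e_{ij},y(\tau)\rangle\le0$. The curve has length at most $2$, plus at most $2$ for each change of group. These changes contribute at most $4Wq^2=k^4/(16W^3)$.

Put $\xi(\tau)=\sum_i\omega_i(\tau)\xi_i$ and $p(\tau)=(\tau,3\nu\omega(\tau),\xi(\tau),y(\tau))$. At $p(\tau)$, the expression in the supremum defining $\Pi$, as a function of $\tau'$, is a constant plus

$$-\tfrac12(\tau'-\tau)^2+\tfrac32\nu^2\|\omega(\tau')-\omega(\tau)\|^2.$$

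Since $48\nu^2W^2\le1$, it is largest at $\tau'=\tau$. Hence $(\tau,-\nu\omega(\tau))$ is a subgradient of $\Pi$ there.

At $p(\tau)$, all pieces of window $i$ are negative unless $\tau\in I_i$. On $I_i$ we have $c_{ij}\le c_i$ if $i\ne b$, and $c_{ij}\le0$ if $i=b$. Therefore

$$\psi(\tau):=\tfrac12\tau^2+M(p(\tau))=\tfrac12\tau^2+\max\Big\{0,\max_{i\ne b}\Delta_i(\tau)-\zeta'\Big\},$$

where $\zeta'=\zeta$ in type I and $\zeta'=0$ in type II. In type III, $\psi=\frac12\tau^2$. In all cases $\psi$ is a maximum of $\frac12\tau^2$ and affine functions, so it is convex. An active floor has zero $u$-gradient at $p(\tau)$. So for every $\sigma\in\partial\psi(\tau)$,

$$g=(\tau+\sigma,-\nu\omega(\tau),\xi(\tau),0)\in\partial f(p(\tau)).$$

Put $\rho=2\tau+\sigma$ and $\lambda=5-\tau-\sigma$. The point $x^*=p(\tau)+g$ has proximal point $p(\tau)$, and

$$x^*=(\rho,2\nu\omega(\tau),2\xi(\tau),y(\tau)),\qquad-\nabla l(x^*)=(\lambda,\nu\omega(\tau),-\xi(\tau),0).\tag{6}$$

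Since $\tau^2+\psi$ is strongly convex, each $\rho\in[0,15/2]$ arises from a unique $\tau\in[0,5/2]$, which is nondecreasing in $\rho$. We always have $\lambda\ge0$ and $\rho\ge\|y(\tau)\|$. If $\omega(\tau)\ne0$, then $\tau,\sigma\in[1,2]$, so $\rho\ge3$ and $\lambda\ge1$.

For $\rho>0$, give weight $2\omega_i(\tau)/n$ to each atom $(1,\nu\mathbf 1_i,v_{ij},y(\tau)/\rho)$, and give the rest of a total weight $\rho$ to $(1,0,0,y(\tau)/\rho)$. This shows that $x^*\in\rho\operatorname{conv}\mathcal A$. As $\kappa(x)\ge|x_t|$, we get $\kappa(x^*)=\rho$.

Because $\nu^2=1/n$, the functional $-\nabla l(x^*)$ equals $\lambda$ on all of $\mathcal A$. On $\frac12B$ it is at most $\frac12(\lambda^2+2\nu^2\|\omega(\tau)\|^2)^{1/2}\le\lambda$. Hence

$$\langle-\nabla l(x^*),x\rangle\le\lambda\kappa(x)\quad\text{for all }x,\text{ with equality at }x^*.\tag{7}$$

So $x^*$ minimizes $l$ over $\rho\mathcal C$. Along (6), the $t$-block has length $15/2$ and the $(s,u)$-block has length $4\sqrt2\,\nu W\le1$. Adding the length of $y$ proves a).

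b) Here $\tau=\sigma=t_b$. Write $p^*=p(t_b)$, so that $M(p^*)=0$. By (7),

$$\begin{aligned}F(x)-F(x^*)&\ge l(x)-l(x^*)-\langle\nabla l(x^*),x-x^*\rangle\\&=\big[f(p)-f(p^*)-\langle g,p-p^*\rangle\big]+\tfrac12\|x-p-g\|^2.\end{aligned}$$

By convexity of $\Pi$, the bracket is at least $\frac12(p_t-t_b)^2+\frac12\|p_u-\xi_b\|^2+M(p)$. The two squares in the $u$-block sum to at least $\frac14\|x_u-2\xi_b\|^2$, which gives (5). ∎

### 4.2 What the Oracles Reveal

For an LO query $g$, a minimizer lies among $2Wn+3$ candidates. One is $-g/(2\|g\|)$, and the others are the points of $\pm\mathcal A$ with $y$-block $-g_y/\|g_y\|$, where $0/0=0$. Our oracle returns the first optimal candidate in a fixed order.

**Lemma 4.** *Assume that*

$$\frac Kk\le\frac W2\ \text{(type I)},\qquad\frac Kk+\frac{2T}n\le\frac W2\ \text{(type II)},\qquad\frac{2T}n\le\frac W2\ \text{(type III)}.$$

*For large enough $d$, every method has an instance with $b\ge1$ on which, with probability at least $0.45$, its output $\hat x$ for $h(\rho)=\lambda_b\rho$ satisfies*

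$$F(\hat x)-F(x^*)\ge\Delta/2\ \text{(types I and II)},\qquad F(\hat x)-F(x^*)\ge1/(8n)\ \text{(type III)}.$$

*In type I this holds even if the method knows $\kappa$ completely.*

*Proof.* Fix the random bits of the method, and draw the two orthonormal families uniformly and independently. In type I we reveal all $v_{ij}$ at the start. The method then knows $\kappa$, and we may take $T=0$. In type III the loss is fixed, and we may take $K=0$.

*Step 1: a simulated run that does not depend on $b$.* A window becomes *finished* when all its $e_{ij}$ have been revealed or, in types II and III, when at least $n/2$ of its $v_{ij}$ have been revealed. We then reveal all its remaining vectors. The *revealed pieces* are $0$, $\|y\|-3$, the $c_{ij}$ with $e_{ij}$ revealed, and the floors of finished windows. For a set $S$ of pieces, let $f_S$ be $f$ with the maximum taken over $S$.

An LO query is answered correctly. This reveals at most one $v_{ij}$, unless it finishes a window.

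For a gradient query $x$, let $S^+$ consist of the revealed pieces and the first unrevealed $c_{ij}$ of each unfinished window. Let $p$ be the proximal point of $x$ for $f_{S^+}$. At most one unfinished window $i_0$ has $p_t\in I_{i_0}$. If there is one, reveal its next vector $e_{i_0j_0}$. Let $S$ consist of the previously revealed pieces, together with $c_{i_0j_0}$ if $i_0$ exists. Answer as though $f$ were $f_S$, and then update the finished windows.

Finishing a window takes $k$ gradient queries or $n/2$ LO queries charged to it. So at least half of the windows remain unfinished.

*Step 2: unrevealed vectors are almost orthogonal to the queries.* Let $\delta=\min\{\eta/10,1/(4n)\}$. Let $\mathcal E$ be the event that every gradient query $x$, and each output $x$ for $\lambda_1,\dots,\lambda_W$, satisfies

$$|\langle e_{ij},x_y\rangle|\le\delta\|x_y\|,\qquad|\langle v_{ij},x_u\rangle|\le\delta\|x_u\|\tag{8}$$

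for all vectors not revealed before $x$ is chosen.

Label each LO query by the index of its winning candidate, and each gradient query by $i_0$ or "none". Fix any sequence of labels and compute the answers from it, whether or not the labels are correct. Each query and output is then a function of a predetermined subfamily, namely the vectors revealed before it. Given that subfamily, any other vector is uniform on the unit sphere of a subspace of dimension at least $d'=d-W(k+n)$.

A uniform unit vector $w\in\mathbb R^{d'}$ satisfies $\Pr(|\langle w,x\rangle|>\delta\|x\|)\le2e^{-d'\delta^2/2}$ for fixed $x$ [Ball, 1997, Lemma 2.2]. The numbers of label sequences, queries and vectors do not depend on $d$. A union bound therefore gives $\Pr(\mathcal E)\ge0.9$ for large $d$, uniformly over methods.

*Step 3: on $\mathcal E$, the answers are correct whenever $b=0$ or window $b$ remains unfinished.* Consider one gradient query. The condition $x-p\in\partial f_{S^+}(p)$ supplies convex weights $\mu$ on the active pieces, and

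$$p_y=\alpha\Big(x_y-\eta\sum\mu_{ij}e_{ij}\Big),\qquad p_u=\alpha'\Big(x_u-\sum\mu_i\xi_i\Big),\qquad\alpha,\alpha'\in(0,1].$$

Here $\alpha$ accounts for the piece $\|y\|-3$. The second sum runs over the type II floors of finished windows, and $\alpha'=1/(2-\sum\mu_i)$. By (8), vectors that were unrevealed before the query satisfy

$$-\eta-\delta(\|p_y\|+1)\le\langle e_{ij},p_y\rangle\le\delta(\|p_y\|+1),\qquad|\langle v_{ij},p_u\rangle|\le\delta(\|p_u\|+1).\tag{9}$$

If $\|p_y\|\ge4$, every unrevealed piece is at most $\Delta+\eta\delta(\|p_y\|+1)<\|p_y\|-3$ at $p$.

If $\|p_y\|<4$, then (9) gives, for every unrevealed $e_{ij}$,

$$\Delta_i(p_t)-(2j+\tfrac32)\eta^2\le c_{ij}(p)\le\Delta_i(p_t)-(2j-\tfrac12)\eta^2.$$

So all unrevealed pieces outside window $i_0$ are negative. In window $i_0$, we have $c_{i_0j}(p)\le c_{i_0j_0}(p)$ for $j>j_0$, and $c_{i_0j_0}(p)\ge\Delta_{i_0}(p_t)-\zeta$. Thus $c_{i_0j_0}$ dominates a type I floor.

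It also dominates a type II floor, because $\frac12\|p_u-\xi_{i_0}\|^2\ge\zeta$. This is immediate if $\|p_u\|\ge1$. Otherwise, (9) applied to at least $n/2$ unrevealed vectors $v_{i_0j}$ gives

$$\tfrac12\|p_u-\xi_{i_0}\|^2\ge\frac12\cdot\frac n2\cdot\Big(\frac1{2n}\Big)^2=\frac1{16n}\ge\zeta.$$

In every case the pieces of $S^+\setminus S$ are strictly inactive at $p$, so $p$ is also the proximal point for $f_S$. Moreover $f\ge f_S$, since $S$ contains no floor of window $b$, and we have shown that $f(p)=f_S(p)$. Hence $f$ and $f_S$ give the same proximal point and the same envelope value. The simulated value and gradient are correct.

*Step 4: on $\mathcal E$, the output for an unfinished window $b$ is poor.* In types I and II, $e_{bk}$ is unrevealed. If $\|\hat x_y\|\le5$, use $M\ge c_{bk}$ in (5), minimize over $p_y$, and apply (8):

$$F(\hat x)-F(x^*)\ge\Delta-2k\eta^2+\eta\langle e_{bk},\hat x_y\rangle-\tfrac12\eta^2\ge\Delta-\zeta\ge\Delta/2.$$

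If $\|\hat x_y\|>5$, then $M(p)\ge\|p_y\|-3$ gives an error of at least $\|\hat x_y\|-\frac72>1$.

In type III, the error is at least $\frac14\|\hat x_u-2\xi_b\|^2$. If $\|\hat x_u\|\ge1$, this exceeds $1/8$. Otherwise, by (8), it is at least $\frac14\cdot\frac n2\cdot n^{-2}=1/(8n)$.

Finally, draw $b$ uniformly from $\{1,\dots,W\}$. With probability at least $0.45$, $\mathcal E$ holds and window $b$ is unfinished. Averaging over the random bits and then fixing an instance proves the lemma. ∎

### 4.3 The Minimax Error

**Theorem 2.** *Equation (2) holds, with absolute constants, for all integers $K,T\ge1$ and all $\Lambda\in[1,\infty]$. Its first term is a lower bound even for methods that know $\kappa$, and hence for PG methods.*

*Proof of the lower bound.* Replacing $\mathcal C$ by $\mathcal C/2$ gives normalized instances with $L=1$ and $R=15$. Replacing $l$ by $L(R/15)^2l(15x/R)$ then gives arbitrary $L$ and $R$, and multiplies errors by $LR^2/225$. So it suffices to have length at most $15\Lambda$ in Lemma 3. This is automatic in types II and III.

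*First term.* Use type I with

$$W=\big\lceil2\max\{K^{1/2},(K^4/\Lambda)^{1/7}\}\big\rceil,\qquad k=\lceil2K/W\rceil,\qquad n=49W^2.$$

Then $k\le W$, $K/k\le W/2$, and $k^4/(16W^3)\le\max\{1,16K^4/W^7\}\le\Lambda$. Lemma 4 gives the error $1/(64W^2)$, which has the required order.

*Third term.* Use type III with $W=\lceil T^{1/3}\rceil$, $k=1$ and $n=49W^2$. The error is at least $1/(392W^2)$.

*Second term.* It is dominated by the third term if $T\le K^{3/2}$, and by the first if $T\ge K^2$. In the remaining range put $w=(K^2T)^{1/7}$, so that $1\le w\le K$ and $w^3\le T$. Use type II with

$$W=\lceil4w\rceil,\qquad k=\lceil K/w\rceil,\qquad n=\lceil49W^2T/w^3\rceil.$$

Then $n\ge49W^2$ and $nk^2\le200W^2w^2\le16W^4$, which also gives $k\le W$. Both $K/k$ and $2T/n$ are at most $W/4$. The error is at least $1/(64W^2)\ge1/(1600w^2)$.

*Proof of the upper bound.* Let $\epsilon$ be $c$ times the right side of (2), for a large absolute constant $c$.

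If $N<1$, let $a$ be the LO answer for $\nabla l(0)$. Put $\hat y(\rho)=\rho a$ and $\hat V(\rho)=l(0)+\rho\langle\nabla l(0),a\rangle+L\rho^2/2$. Then $l(\hat y(\rho))\le\hat V(\rho)\le V(\rho)+\epsilon$, and the last step of Lemma 1 applies.

If $N\ge1$, the choice of $\epsilon$ gives

$$T\ge c^{3/2}N^3,\qquad K^2T\ge c^{7/2}N^7,\qquad K\ge c^{7/8}\min\{N^2,\Lambda^{1/4}N^{7/4}\}.$$

Run Path-GS with $\theta_0=\max\{N^{-1/2},cN^3/T\}\le1$. By Theorem 1 it uses $O(c^{-7/8}K)$ gradients and $O(T/c)$ LO evaluations. This is within budget for large $c$. ∎

### 4.4 Stopping a Single Warm-Started Solve

The conflict does not require a whole path. Call a deterministic method *safe* if, given $\rho\le R$ and a start $z\in\rho\mathcal C$, it stops on every instance with a point $x\in\rho\mathcal C$ satisfying $l(x)\le V(\rho)+\epsilon$. Call $z$ *warm* if it is within distance $R/N=\sqrt{\epsilon/L}$ of a minimizer of $l$ over $\rho\mathcal C$.

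**Corollary 1.** *Let $N\ge1$.*

*a) For every $\theta\in[1/N,1]$, some safe method stops from every warm start after $O(N\sqrt\theta)$ gradients and $O(N^2/\theta)$ LO evaluations.*

*b) If, in every dimension, a safe method stops from every warm start within $K\ge1$ gradients and $T\ge N^2$ LO evaluations, then $K^2T>(N/400)^4$.*

*Proof.* a) Run steps 2–4 of Algorithm 2 at radius $\rho$, keeping $\theta$ fixed. By (4), there are finitely many rejections from any start and at most $8$ from a warm one. An accepted point is accurate by the proof of Theorem 1a).

b) Scale to $L=1$ and $R=15$, so that $\epsilon=225/N^2$, and suppose that $K^2T\le(N/400)^4$. Then $N\ge400^2$. Use type II with $W=\lfloor N/200\rfloor$, $k=K+1$ and $n=4T$. These satisfy $n\ge49W^2$, $nk^2\le16W^4$ and $\Delta/2>\epsilon$.

In the units of Section 4.1, take $\rho=3t_1$ and $z=(3t_1,0,0,0)$. For $b=0$, (6) gives the minimizer $(3t_1,2\nu\mathbf 1_1,2\xi_1,0)$. Its distance from $z$ is $\sqrt{8/n}\le R/N$, so $z$ is warm.

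No window can be finished within the budgets. Choose vectors for which the event $\mathcal E$ of Lemma 4 holds, now with a single output. By Step 3, the method receives the same answers for $b=0$ and $b=1$. It stops within budget for $b=0$, so it stops at the same point $\hat x$ for $b=1$. There, Step 4 gives $l(\hat x)-V(\rho)\ge F(\hat x)-F(x^*)\ge\Delta/2>\epsilon$, which contradicts safety. ∎

**Discussion:**
Suppose each solve started at the exact previous solution and were told its distance to the next one. The usual accelerated bound would then total $O(\Lambda N)$ gradients. Theorem 2 rules this out for short paths, and the hard instances suggest two reasons. First, a solve that moves a distance $\theta R$ needs about $N\sqrt\theta$ gradients to exclude a better point far away, as in the problem of making a gradient small [Nesterov, 2012]. Second, one path of length $\Lambda R$ can accommodate $N$ orthogonal moves with $\theta=\sqrt{\Lambda/N}$. Together these give $\Lambda^{1/4}N^{7/4}$.

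The lower bounds use only finitely many penalties $\lambda\kappa$, known in advance, and a norm within a constant factor of the Euclidean one. They are statements about high dimension. The hard losses are not quadratic and their minimizers are not unique, with $\Lambda$ measuring a shortest selection. We make no optimality claim for least squares, for uniquely solvable problems, or for a particular gauge such as the trace norm.

## 5 Conclusion

We have determined, up to absolute constants, the joint gradient and LO complexity of solving a gauge regularized problem for all penalties at once. On short paths, warm starts lower the gradient count from $\epsilon^{-1}$ to $\epsilon^{-7/8}$, which is optimal even with exact proximal maps. Unlike the saving that sliding achieves on a single cold-started problem, this one must be paid for in LO evaluations, along the curve $K^2T\asymp\epsilon^{-7/2}$.
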